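# A polynomial gap in evaluation complexity between nonlinear and affine systems of equations with angle bound above 5π/6

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider systems $F(x)=0$ in which $F$ is bi-Lipschitz with condition number $\kappa$ and the angle between $F(x)-F(y)$ and $x-y$ never exceeds $\theta\in(\pi/2,\pi)$. If $F$ is affine, the residual can be halved in any dimension with $\mathcal O(\kappa^p)$ function evaluations, for every $p>\pi/(2(\pi-\theta))$. We prove that this fails for nonlinear mappings when $\theta>5\pi/6$. For each such $\theta$ there is $p(\theta)>\pi/(2(\pi-\theta))$ such that, in sufficiently high dimension, every deterministic or randomized derivative-free method needs $\Omega(\kappa^{p(\theta)})$ evaluations in the worst case, even on $C^\infty$ mappings. A number of evaluations polynomial in $\kappa$ still suffices. Thus, in contrast with the monotone case, affine systems do not determine the complexity exponent of these classes.

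**Keywords** Nonlinear systems of equations · Derivative-free methods · Nonmonotone mappings · Worst-case complexity · Lower bounds

## 1 Introduction

### 1.1 Motivation and Contributions

This paper is about the number of function values needed to solve

$$F(x)=0, \tag{1}$$

when $F:\mathbb R^n\to\mathbb R^n$ is a black box and $n$ is too large for its Jacobian to be approximated. Residual methods such as DF-SANE [10] and N-DF-SANE [5] address this situation by moving along $\pm F(x_k)$. Grapiglia and Chorobura [8] obtained dimension-free complexity bounds for a class of such methods. For strongly monotone $F$, two of their methods find an approximate zero with $\mathcal O(|\log\epsilon|)$ evaluations. For general $F$, their guarantee also admits points at which the derivative of $\|F\|^2$ along $F$ is small. This cannot be avoided within their class: if $F$ is a plane rotation by a right angle, no step along $\pm F$ reduces the residual.

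It is therefore natural to ask what the best derivative-free method can achieve once the right angle is exceeded. We study bi-Lipschitz mappings, with condition number $\kappa$, for which

$$\angle\big(F(x)-F(y),\,x-y\big)\le\theta<\pi\qquad\forall x\ne y.$$

The case $\theta=\pi/2$ is that of monotone mappings. There, halving the residual takes on the order of $\kappa$ evaluations, and affine mappings are already this hard [11,19]. The same happens in smooth convex minimization, where quadratics give the optimal order. Such examples support the practice of reading the complexity of a class off a polynomial approximation problem on the spectra of its Jacobians [3,6]. For $\theta>\pi/2$, that practice predicts the exponent

$$p_{\rm aff}(\theta)=\frac{\pi}{2(\pi-\theta)}. \tag{2}$$

Our main result (Theorem 3) shows that the prediction is wrong for every $\theta\in(5\pi/6,\pi)$. There is $p(\theta)>p_{\rm aff}(\theta)$ such that halving the residual requires $\Omega(\kappa^{p(\theta)})$ evaluations, provided that $n$ is large enough in terms of $\theta$ and $\kappa$. The bound covers randomized methods with unlimited memory and arbitrary evaluation points.

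Two simpler results, valid for all $\theta\in(\pi/2,\pi)$, put this in context. Nonlinear systems can be solved at a cost polynomial in $\kappa$ (Theorem 1), and affine systems admit every exponent above $p_{\rm aff}(\theta)$ (Theorem 2). Hence, for $\theta>5\pi/6$, no nonlinear extension of a Krylov method can keep the linear exponent on the whole class.

Like the classical hard instances, ours is a chain whose coordinates are discovered one per evaluation. The new ingredient is a family of shortcuts at all scales, opened and closed by the argument $x$. At the solution they are all open, which spreads the solution over polynomially more coordinates than in the corresponding affine chain. At the frontier of what a method has discovered, they are closed. With the shortcuts frozen, the mapping is linear and satisfies the angle condition. The main work is to show that switching shortcuts of strength $\tau$ costs only $o(\tau)$ in the angle, while the gain in the exponent is proportional to $\tau$.

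We do not compute the gap $p(\theta)-p_{\rm aff}(\theta)$, and the lower bound does not cover $\theta\le5\pi/6$.

### 1.2 Related Literature

Lower bounds for linear operator equations go back to Nemirovsky [11]. Their connection with potential theory is surveyed in [6] and was applied to games in [3]. For monotone equations, matching upper bounds follow by restarting the method of Yoon and Ryu [19], and exact lower bounds for contractions are given by Jang and Ryu [9].

Beyond monotonicity, Alacaoglu, Kim and Wright [1] treat $L$-Lipschitz, $\rho$-cohypomonotone problems with $\rho L<1$. Su, Zhang and Zhao [18] give dimension-free bounds for gradient mappings under uniform nondegeneracy. Yudin and Gasnikov [20] prove lower bounds for methods of Gauss–Newton type, which use Jacobians. Angle conditions arise naturally from scaled relative graphs [15], and obtuse angles were considered by Quan, Evens, Sepulchre and Patrinos [14]. We know of no published lower bound for these angle classes that exceeds the affine exponent.

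Several of our tools are borrowed. Algorithm 1 unrolls the method of continuity, in the spirit of the nested iterations in [7] and the recursive regularization in [2]. Theorem 2 uses the summation technique of [12]. We claim no novelty for these two arguments. Chains that reveal one coordinate at a time are standard [4], as is the treatment of randomized methods by rotational invariance [17]. A single shortcut is the all-pass section of Schroeder and Logan [16].

### 1.3 Contents

Section 2 contains the upper bounds. Section 3 introduces the chain with shortcuts and proves the estimates that we need about it. Section 4 turns the chain into a system of equations, and Section 5 proves the lower bound.

### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean norm, the norm of $\ell^2=\ell^2(\mathbb Z;\mathbb C)$ and the induced operator norms. The restriction of $y$ to a set $W$ has norm $\|y\|_W$, and $\mathbf e_s$ is a coordinate vector. A scalar also denotes the corresponding multiple of the identity. A *method* is any measurable procedure, possibly randomized, that chooses its evaluation points and its output from $x_0$ and the values of $F$ already obtained. It may know $n$ and the constants of the class.

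## 2 Upper Bounds for Mappings with Bounded Angle

Let $\theta\in(\pi/2,\pi)$ and $0<\mu\le L$. Put $\delta=\pi-\theta$ and $\kappa=L/\mu$. The class of problems is defined by two assumptions.

**A1** $\mu\|x-y\|\le\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

**A2** $\langle F(x)-F(y),x-y\rangle\ge\cos\theta\,\|F(x)-F(y)\|\,\|x-y\|$ for all $x,y\in\mathbb R^n$.

**Lemma 1** *Assumption A2 holds if and only if*

$$\|F(x)-F(y)+t(x-y)\|\ge t\sin\delta\,\|x-y\|\qquad\forall t>0,\ \forall x,y. \tag{3}$$

*Proof* With $u=F(x)-F(y)$ and $v=x-y$, inequality (3) reads $t^{-1}\|u\|^2+t\cos^2\delta\,\|v\|^2\ge-2\langle u,v\rangle$. The infimum of the left-hand side over $t>0$ is $2\cos\delta\,\|u\|\|v\|$. □

The following method takes a residual step from a convex combination of earlier iterates.

**Algorithm 1.**

**Step 0.** Given $x_0$, set $t_j=4L(1-\frac15\sin\delta)^j$ for $j=0,\dots,q-1$, where $q-1$ is the first index at which this number is at most $\mu/6$. Set $t_q=0$ and $k:=0$.

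**Step 1.** With $[k]_j=2^j\lfloor k/2^j\rfloor$, compute
$$x_{k+1}=\frac1{t_0}\Big(\sum_{j=0}^{q-1}(t_j-t_{j+1})\,x_{[k]_j}-F(x_k)\Big).$$

**Step 2.** Set $k:=k+1$ and return to Step 1.

**Theorem 1** *Under A1 and A2, and for $\epsilon\in(0,1/2]$, Algorithm 1 reaches $\|F(x_k)\|\le\epsilon\|F(x_0)\|$ within $\mathcal O(\kappa^{3.5/\sin\delta}|\log\epsilon|)$ evaluations. The constant depends only on $\theta$.*

*Proof* Let $H_{j,k}(x)=F(x)+\sum_{l=j}^{q-1}(t_l-t_{l+1})(x-x_{[k]_l})$. This mapping differs from $F+t_j$ by a constant. It therefore expands distances by a factor of at least $5(t_j-t_{j+1})$, by (3) if $j<q-1$ and by A1 if $j=q-1$. We claim that

$$\|H_{j,k}(x_{k+2^j})\|\le\tfrac14\|H_{j,k}(x_k)\|\qquad\text{whenever }2^j\text{ divides }k. \tag{4}$$

For $j=0$, this follows from $H_{0,k}(x_{k+1})=F(x_{k+1})-F(x_k)$ and $x_{k+1}-x_k=-H_{0,k}(x_k)/(4L)$.

Assume (4) for some $j<q$. Let $2^{j+1}$ divide $k$ and let $k'\in\{k,k+2^j\}$. Then $H_{j,k'}(x)=H_{j+1,k}(x)+(t_j-t_{j+1})(x-x_{k'})$. Put $r=\|H_{j+1,k}(x_{k'})\|$. By (4) and the expansion property, $(t_j-t_{j+1})\|x_{k'+2^j}-x_{k'}\|\le r/4$. Hence $\|H_{j+1,k}(x_{k'+2^j})\|\le r/2$. Using both values of $k'$ gives (4) for $j+1$.

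Since $H_{q,k}=F$, the residual is divided by four every $2^q$ iterations. Finally, $q\le2+5\log(24\kappa)/\sin\delta$. □

Both the affine upper bound and the nonlinear lower bound use the function

$$f(z)=\frac{(1-z)^\alpha}{z},\qquad 0<|z|\le1,\quad 0<\alpha<1. \tag{5}$$

**Theorem 2** *Let $p>p_{\rm aff}(\theta)$ and $\epsilon\in(0,1/2]$. There is a deterministic method that, for every affine $F$ satisfying A1 and A2, reaches $\|F(x)\|\le\epsilon\|F(x_0)\|$ within $\mathcal O(\kappa^p|\log\epsilon|)$ evaluations. The constant depends only on $\theta$ and $p$.*

*Proof* Scale so that $L=1$, and let $M$ be the matrix of $F$. Choose $\alpha>1/p$ and $\delta',\delta''$ with $\alpha\pi/2<\delta''<\delta'<\delta$. If $|\arg(-w)|\le\delta'$ and $t=|w|/\cos\delta$, then
$$|w+t|^2\le t^2(1+\cos^2\delta-2\cos\delta\cos\delta'),$$
and the last factor is smaller than $\sin^2\delta$. Thus (3) and A1 give $\|(M-w)^{-1}\|=\mathcal O(\kappa)$ on
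$$\mathcal R=\{|w|\le\mu/2\}\cup\{|\arg(-w)|\le\delta'\}\cup\{|w|\ge2\}.$$

Take $\Theta\ge1$ so large that $\Theta|f(z)|\le3$ implies $|\arg f(z)|\le\delta''$. Take $c\le1/4$ so small that adding $c\mu$ to a number of modulus at least $\mu/4$ changes its argument by at most $\delta'-\delta''$. Then $\Psi=c\mu-\Theta f$ maps the punctured unit disc into $\mathcal R$. It vanishes at a point $\rho\in(0,1)$ with $1-\rho$ of order $\kappa^{-1/\alpha}$.

The function $z\Psi(z)$ is analytic and nonzero at $0$. Hence $(M-\Psi(z))^{-1}=\sum_{k\ge1}z^kP_k(M)$, where $P_k$ is a known real polynomial of degree less than $k$. Cauchy's estimate gives $\|P_k(M)\|=\mathcal O(\kappa)$, and at $z=\rho$ the sum equals $M^{-1}$. So the point $x_0-\sum_{k\le T}\rho^kP_k(M)F(x_0)$ has relative residual $\mathcal O(\kappa\rho^T/(1-\rho))$. It costs $T$ evaluations, because $Mv=F(x_0+v)-F(x_0)$. It suffices to take $T=\mathcal O(\kappa^{1/\alpha}\log(\kappa/\epsilon))$. □

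## 3 A Chain with Shortcuts

From now on $\theta\in(5\pi/6,\pi)$, so that $\alpha_0:=2\delta/\pi<1/3$. Fix $\alpha_0<\alpha_1<\sigma<1/3$ and put $\beta=1-2\sigma\in(1/3,1)$. For a small parameter $\tau>0$, let
$$\gamma=\frac{\cos\tau}{1+\sin\tau},\qquad\Lambda=2+\gamma^2\in(2,3).$$
Since $\gamma\to1$ as $\tau\to0$, there are $\chi,\tau_0\in(0,1)$ such that

$$3^{1/3}\gamma^{-2}\le\chi\Lambda^\beta,\qquad\Lambda^\beta\le3\gamma^2\chi^2\qquad\text{for }0<\tau\le\tau_0. \tag{6}$$

We assume $\tau\le\tau_0$, fix an integer $K\ge1$, and put $N=3^K$. The letter $C$ denotes constants that depend only on $\theta$ and on the choices of $\alpha_1,\sigma,\chi,\tau_0$ and the cutoff $\psi$ below. In particular, they do not depend on $K$ or $\tau$.

**Blocks.** Integers are called *sites*, and intervals of sites are sets of integers. A *block of generation* $j\ge0$ is an interval $I=[l3^j+1,(l+1)3^j]$ with $l\in\mathbb Z$. Its first and last sites are $I^-$ and $I^+$. If $j\ge1$, it has three children $I_1,I_2,I_3$, ordered from left to right, and two *ports*
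$$i=i(I)=I_1^+,\qquad o=o(I)=I_2^+.$$
The ports are divisible by $3^{j-1}$ but not by $3^j$. Hence different blocks have different ports. Moreover, a site of a block $W$ other than $W^+$ can be a port only of a block contained in $W$.

Let $\mathcal I$ be the set of blocks of positive generation contained in $[1,N]$. Take angles $\varphi_I\in[0,\tau]$ for $I\in\mathcal I$, and put $\varphi_I=0$ for all other blocks. Let $R(\varphi)$ act on each pair of ports by
$$(y_i,y_o)\mapsto(y_i\cos\varphi_I-y_o\sin\varphi_I,\ y_i\sin\varphi_I+y_o\cos\varphi_I),$$
leaving all other entries unchanged. With the shift $(Sy)_{s+1}=y_s$, define
$$Z=Z(\varphi)=SR(\varphi),\qquad B=1-Z.$$
The operator $Z$ is real and unitary. It moves a signal to the right, and a positive angle $\varphi_I$ lets part of the signal skip the middle third of $I$.

**Angles determined by $x$.** For a real $x\in\ell^2$, define the nondecreasing function
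$$m(s)=\sum_{s'\le s}x_{s'}^2\quad(s<N),\qquad m(s)=1+\|x\|^2\quad(s\ge N),$$
and put $u=\log m$. For $I\in\mathcal I$ of generation $j$ and $0\le h\le K-j$, let $I^{(h)}$ be the block of generation $j+h$ containing $I$, and set
$$\Gamma_h(I)=u\big((I^{(h)})^+\big)-u(I^--1).$$
Fix a nonincreasing $C^\infty$ function $\psi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define

$$\varphi_I(x)=\tau\prod_{h=0}^{K-j}\psi\big(3^{-h/3}\Gamma_h(I)\big), \tag{7}$$

with $\varphi_I(x)=0$ if $m(I^--1)=0$. The factor $h=K-j$ shows that

$$\varphi_I(x)=0\quad\text{if}\quad m(I^--1)\le\omega_K(1+\|x\|^2),\qquad\text{where }\omega_K=\exp(-2\cdot3^{K/3}). \tag{8}$$

Consequently $\varphi_I$ is $C^\infty$, and $\|x\|\,\|\nabla\varphi_I(x)\|$ is bounded by a constant depending on $K$.

In the rest of this section $x$ is fixed and $\varphi=\varphi(x)$. A block is *open* if $\varphi_I>0$. It is *regular* if it is a single site or is contained in an open block. If $I$ is open and $\Gamma_h(I)>3^{h/3}$ for some $h$, we set $w_I=3^{-h/3}$ for the least such $h$. Otherwise $w_I=0$. These weights will bound the derivatives of the angles.

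Put $\gamma_I=\cos\varphi_I/(1+\sin\varphi_I)\in[\gamma,1]$. For a block $W$ and $s\in W$, let $d^W_s$ be the product of $\gamma_I$ over the blocks $I\subset W$ with $s\in I_2$. Let $\ell(W)=\|d^W\|_W^2$. Then

$$\ell(W)=\ell(W_1)+\gamma_W^2\,\ell(W_2)+\ell(W_3), \tag{9}$$

so $\ell(W)\ge\Lambda^k$ for blocks of generation $k$.

**Lemma 2** *Let $W$ be a block of generation $k$.*

*(a) For $0\le l\le k$, the sum of $w_I^2$ over the blocks $I\subset W$ of generation $k-l$ is at most $(2l+3)3^{l/3}$.*

*(b) If $W$ is regular, then $\ell(W)\le4\Lambda^k$.*

*Proof* (a) We may assume $W\subset[1,N]$, replacing $W$ by $[1,N]$ and decreasing $l$ if $W$ contains it. Fix $h\le l$. In each block $J\subset W$ of generation $k-l+h$, choose, if possible, one $I$ of generation $k-l$ with $w_I=3^{-h/3}$.

The real intervals $(u(I^--1),u(J^+)]$ are disjoint and longer than $3^{h/3}$. Since each chosen $I$ is open, $\Gamma_l(I)<2\cdot3^{l/3}$. So these intervals lie in one interval of length $2\cdot3^{l/3}$ ending at $u(W^+)$, and there are at most $2\cdot3^{(l-h)/3}$ of them. The blocks of weight $3^{-h/3}$ thus contribute at most
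$$2\cdot3^{(l-h)/3}\cdot3^h\cdot3^{-2h/3}=2\cdot3^{l/3}.$$
The blocks of weight less than $3^{-l/3}$ contribute at most $3^l\cdot3^{-2l/3}$. Summing proves (a).

(b) Let $I$ be open, and let $J\subset I$ lie $l\ge2$ generations below it. For $h\ge l$,
$$\Gamma_h(J)\le\Gamma_{h-l}(I)<2\cdot3^{(h-l)/3}\le3^{h/3}.$$
For $2\le h<l$, we have $\Gamma_h(J)\le\Gamma_0(I)<2\le3^{h/3}$. Hence $\varphi_J<\tau$ is possible only if the parent of $J$ has $\Gamma_0>1$. The values of $\Gamma_0$ over one generation in $I$ add up to $\Gamma_0(I)<2$, so there is at most one such parent.

It follows that a regular block contains, in each positive generation, at most three blocks with angle less than $\tau$. By (9), each such block of generation $j$ adds at most $\Lambda^{j-1}$ to $\ell(W)-\Lambda^k$. Thus $\ell(W)\le\Lambda^k+3\sum_{j=1}^k\Lambda^{j-1}\le4\Lambda^k$. □

For $y\in\ell^2$, put
$$\mathcal D_W(y)=\sum_{s\in W}\big||y_s|^2-|(Zy)_s|^2\big|,\qquad\mathcal D=\mathcal D_{\mathbb Z}.$$
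The Cauchy–Schwarz inequality gives

$$\mathcal D(y)\le2\|y\|\,\|(Z-z_0)y\|\qquad\text{whenever }|z_0|=1. \tag{10}$$

Call $[s,s')$ *uncut* if no open block has exactly one port in it. In that case, for all $y,y'$,

$$\sum_{l\in(s,s']}(Zy)_l\overline{(Zy')_l}=\sum_{l\in[s,s')}y_l\overline{y'_l}. \tag{11}$$

Taking $y'=y$ shows that $|y_s|^2$ and $|y_{s'}|^2$ differ by at most $\mathcal D_{(s,s']}(y)$. The interval $[W^-,W^+)$ is uncut for every block $W$.

**Lemma 3** *Let $W$ be a block, with ports $i,o$ if its generation is positive. Then*

$$|y_{W^+}-y_{W^-}|\le\ell(W)^{1/2}\|By\|_W,\qquad|y_o-\gamma_Wy_i|\le\ell(W_2)^{1/2}\|By\|_W. \tag{12}$$

*If $J\subset W$ lies $h$ generations below $W$, then*

$$\begin{aligned}|y_{J^\pm}|^2&\le\gamma^{-2h}\big(|y_{W^-}|^2+(2h+1)\mathcal D_W(y)\big),\\ |y_{W^-}|^2&\le\gamma^{-2h}\big(|y_{J^-}|^2+2h\,\mathcal D_W(y)\big).\end{aligned} \tag{13}$$

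*Proof* Write $a=\sin\varphi_W$ and $c=\cos\varphi_W$. We have $c-a\gamma_W=\gamma_W$ and $a+c\gamma_W=1$. By induction on the generation, $Zd^W=d^W$ on $(W^-,W^+]$, and $d^W=1$ at both ends of $W$. So (11) gives
$$y_{W^+}-y_{W^-}=\sum_{s\in(W^-,W^+]}d^W_s(By)_s.$$
Apply this identity to $W_2$ and use $y_{i+1}=(By)_{i+1}+cy_i-ay_o$. The result is $(1+a)y_o-cy_i=\sum_{s\in W_2}d_s^{W_2}(By)_s$. Both inequalities in (12) follow.

For (13), it suffices to show that, for a child $J$, each of $|y_{J^-}|^2$ and $|y_{W^-}|^2$ is at most $\gamma^{-2}$ times the sum of the other and $2\mathcal D_W$. We then iterate, and use $|y_{J^+}|^2\le|y_{J^-}|^2+\mathcal D_W$.

For $J=W_1$ and $J=W_3$, the claim holds because $[W^-,J^-)$ is uncut. For $J=W_2$, the numbers $|(Zy)_{i+1}|^2$, $|y_{i+1}|^2$ and $|y_o|^2$ differ pairwise by at most $\mathcal D_W$. Let $Y$ be the largest of them. From $(Zy)_{i+1}=cy_i-ay_o$ and the Cauchy–Schwarz inequality,
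$$Y\le(1+a)|y_i|^2+aY+\mathcal D_W,\qquad c|y_i|\le(1+a)Y^{1/2}.$$
Thus $Y\le\gamma^{-2}(|y_i|^2+\mathcal D_W)$ and $|y_i|^2\le\gamma^{-2}(|y_{i+1}|^2+\mathcal D_W)$. Since $|y_i|^2$ and $|y_{W^-}|^2$ differ by at most $\mathcal D_W$, the claim follows. □

We next estimate the values of a sequence at the ports. Define
$$E_k(y)=\mathcal D(y)+\sum_{{\rm gen}\,W=k}|y_{W^-}|^2,\qquad T_j(y)^2=\sum_{{\rm gen}\,I\ge j}w_I^2\big(|y_{i(I)}|^2+|y_{o(I)}|^2\big).$$

**Lemma 4** *For $0\le j\le k$ and $h\ge0$,*

$$E_k(y)\le C\big(\Lambda^{-k}\|y\|^2+\Lambda^k\|By\|^2\big), \tag{14}$$

$$E_{k+h}(y)\le\gamma^{-2h}\big(3^{-h}E_k(y)+(2h+1)\mathcal D(y)\big), \tag{15}$$

$$\sum_{{\rm gen}\,I>k}\big(|y_{i(I)}|^2+|y_{o(I)}|^2\big)\le E_k(y),\qquad T_j(y)^2\le C\Lambda^{\beta(k-j)}E_k(y). \tag{16}$$

*Moreover, every regular block $J$ of generation $j$ satisfies*

$$\|y-y_{J^-}d^J\|_J\le C\Lambda^j\|By\|_J. \tag{17}$$

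*Proof* We begin with (17), which is trivial for $j=0$. Apply (12) and Lemma 2(b) to $J$ and to its children. They show that
$$|y_{J_2^-}-\gamma_Jy_{J^-}|+|y_{J_3^-}-y_{J^-}|\le C\Lambda^{j/2}\|By\|_J.$$
On each child $J_l$, the vectors $y_{J^-}d^J$ and $y_{J_l^-}d^{J_l}$ therefore differ in norm by at most $C\Lambda^j\|By\|_J$. Hence the best coefficient of $\|By\|_J$ in (17) increases by at most $C\Lambda^j$ from generation $j-1$ to generation $j$. Summing proves (17).

Now partition a block $W$ of generation $k$ into its maximal regular sub-blocks $J$. No sub-block of $W$ that strictly contains one of them is open. Hence $\ell(W)=\sum_J\ell(J)$, and every $[W^-,J^-)$ is uncut. By (17),
$$\ell(W)\big(|y_{W^-}|^2-\mathcal D_W(y)\big)\le\sum_J\ell(J)|y_{J^-}|^2\le2\|y\|_W^2+C\Lambda^{2k}\|By\|_W^2.$$
Divide by $\ell(W)\ge\Lambda^k$, sum over $W$ and use (10) with $z_0=1$. This gives (14). Averaging the second inequality of (13) over $J$ gives (15).

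The ports of blocks of generation greater than $k$ are distinct last sites of blocks of generation $k$. This proves the first part of (16). The ports of a block of generation $k-l$ are last sites of blocks of generation $k-l-1$. So Lemma 2(a) and (13) yield
$$T_j(y)^2\le CE_k(y)\sum_{l=0}^{k-j}(l+1)^2\big(3^{1/3}\gamma^{-2}\big)^l,$$
and (6) completes the proof. □

*Remark 1* The operator $B$ is injective. Indeed, if $By=0$, then (13) and (14) give $|y_s|^2\le C(\gamma^2\Lambda)^{-k}\|y\|^2$ for all $k$, and $\gamma^2\Lambda>1$.

The effect of changing the angles will be controlled by
$$\mathcal W(\xi,\zeta)=\sum_{I\in\mathcal I}w_I\big|\xi_{i(I)}\overline{\zeta_{o(I)}}-\xi_{o(I)}\overline{\zeta_{i(I)}}\big|.$$
Here $\zeta\in\ell^2$, while $\xi$ may take values in a finite-dimensional Hilbert space, with operators acting on each component. Inequalities (12), (14) and (16) extend to such $\xi$ by summing squares.

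**Lemma 5** *Let $a,b\ge0$ be integers, and suppose that $\|B\zeta\|\le2\Lambda^{-a}\|\zeta\|$ and $\|B\xi\|\le2\Lambda^{-b}\|\xi\|$. Put $c=\min\{a,b\}$. Then*

$$\mathcal W(\xi,\zeta)\le C\Lambda^{-c-\sigma|a-b|}\|\xi\|\|\zeta\|. \tag{18}$$

*Furthermore, for each $\eta>0$ there is an integer $k$, depending only on $\theta$ and $\eta$, with the following property. If also $\|(Z-z_0)\zeta\|\le9^{-k}\Lambda^{-a}\|\zeta\|$ for some $|z_0|=1$, then*

$$\mathcal W(\xi,\zeta)\le\eta\Lambda^{-c}\|\xi\|\|\zeta\|. \tag{19}$$

*Proof* Let $\|\xi\|=\|\zeta\|=1$ and $0\le j\le c$. By (14) and (16),
$$E_j(\xi)+E_j(\zeta)\le C\Lambda^{-j},\qquad T_j(\zeta)\le C\Lambda^{-j/2-\sigma(a-j)},\qquad T_j(\xi)\le C\Lambda^{-j/2-\sigma(b-j)}.$$
For blocks of generation at most $j$, use the identity
$$\xi_i\overline{\zeta_o}-\xi_o\overline{\zeta_i}=\xi_i\overline{(\zeta_o-\gamma_I\zeta_i)}-(\xi_o-\gamma_I\xi_i)\overline{\zeta_i}.$$
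Only open blocks contribute. By (12), Lemma 2(b) and the Cauchy–Schwarz inequality, their total is at most

$$C\sum_{l=1}^j\Lambda^{l/2}\big(T_l(\xi)\Lambda^{-a}+T_l(\zeta)\Lambda^{-b}\big)\le C\Lambda^{-c-\sigma|a-b|-\sigma(c-j)}. \tag{20}$$

By the first part of (16), the remaining blocks contribute at most

$$\min\big\{T_j(\zeta)E_j(\xi)^{1/2},\ T_j(\xi)E_j(\zeta)^{1/2}\big\}. \tag{21}$$

The choice $j=c$ proves (18).

Under the additional hypothesis, (10), (14) and (15) give $E_{a+k}(\zeta)\le C(3\gamma^2)^{-k}\Lambda^{-a}$. Then (16) and (6) give $T_j(\zeta)\le C\chi^k\Lambda^{-j/2}$. Take $j=\max\{0,c-h\}$ for an integer $h\ge 1$, and note that the sum in (20) is empty if $j=0$. We obtain
$$\mathcal W(\xi,\zeta)\le C\Lambda^{-c}\big(2^{-\sigma h}+3^h\chi^k\big).$$
Choosing first $h$ and then $k$ proves (19). □

## 4 A Hard Nonlinear System

Let $\alpha\in[\alpha_0,\alpha_1]$ and $\delta_\alpha=\alpha\pi/2$. With $f$ as in (5), the operator $A=f(Z)$ is normal. If $|z|=1$ and $\arg z=\omega\in(0,\pi]$, then $f(z)$ has argument $-\delta_\alpha-(1-\alpha/2)\omega\in[-\pi,-\delta_\alpha]$. By conjugate symmetry, for all $|z|=1$ and $t>0$,

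$$\begin{aligned}|f(z)-t|^2&\ge t^2\sin^2\delta_\alpha+\big(|f(z)|-t\cos\delta_\alpha\big)^2,\\ |f(z)-t|&\ge|f(z)|\sin\delta_\alpha.\end{aligned} \tag{22}$$

The standard integral for fractional powers and a partial fraction decomposition give
$$f(z)=\frac1z-\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{\lambda^\alpha\,d\lambda}{(1+\lambda)(\lambda+1-z)}.$$
Let $f_0$ be obtained by restricting the integral to $\lambda\ge\lambda_0$, where $\lambda_0>0$. Then $|f-f_0|\le C\lambda_0^\alpha$ for $0<|z|\le1$, and $f_0(z)-1/z$ is analytic for $|z|<1+\lambda_0$.

For real $x,v\in\ell^2$ with $\|v\|=1$, the part of the derivative of $f_0(Z(\varphi(x)))x$ in the direction $v$ that comes from the angles is
$$\Delta=\sum_{I\in\mathcal I}\dot\varphi_I\,\partial_If_0(Z)\,x,\qquad\dot\varphi_I=\langle\nabla\varphi_I(x),v\rangle,\quad\partial_I=\frac{\partial}{\partial\varphi_I}.$$
The next lemma is the central estimate. It shows that $\Delta$ is of order $\tau$, and that it is much smaller on the part of the spectrum where the bound $|f-t|\ge t\sin\delta_\alpha$ can be nearly an equality.

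**Lemma 6** *For each $\eta>0$ there is $\nu\in(0,1)$, depending only on $\theta$ and $\eta$, such that for all $t>0$ the vector $y=(A-t)^{-1}\Delta$ satisfies*
$$\|y\|\le C\tau,\qquad\|P_ty\|\le\eta\tau.$$
*Here $P_t$ is the spectral projection of $Z$ associated with $\{z:\big||f(z)|-t\cos\delta_\alpha\big|\le\nu t\}$. The constant $C$ is independent of $x$, $v$, $t$, $\alpha$ and $\lambda_0$.*

*Proof* We first bound $\dot\varphi_I$. For $r\in\mathbb Z$, let
$$\Omega_r=\{s:r\le u(s)<r+1\},\qquad\bar v_r=\sum_{r'}e^{-|r-r'|/2}\|v\|_{\Omega_{r'}}.$$
Then $\|x\|_{\Omega_r}^2\le e^{r+1}$, and $\sum_r\bar v_r^2\le C$ by Young's inequality. If $s\in\Omega_{r''}$ with $r''\ge r$, the derivative of $u(s)$ in the direction $v$ satisfies
$$|\dot u(s)|\le2e^{-r''}\sum_{r'\le r''}e^{(r'+1)/2}\|v\|_{\Omega_{r'}}\le Ce^{-r/2}\bar v_r.$$
If $I$ is not open, then $\dot\varphi_I=0$, because $\varphi_I$ is smooth and nonnegative. If $I$ is open, only the factors of (7) with $\Gamma_h(I)>3^{h/3}$ can have a nonzero derivative. Therefore

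$$|\dot\varphi_I|\le C\tau w_I\,e^{-r(I)/2}\,\bar v_{r(I)},\qquad r(I):=\lfloor u(I^--1)\rfloor. \tag{23}$$

Next we localize $x$. We have $\partial_IZ=ZX_I$, where $X_I\xi=\xi_i\mathbf e_o-\xi_o\mathbf e_i$. Hence

$$\partial_If_0(Z)=-X_IZ^{-1}-\frac{\sin\pi\alpha}{\pi}\int_{\lambda_0}^\infty\frac{\lambda^\alpha}{1+\lambda}(\lambda+B)^{-1}ZX_I(\lambda+B)^{-1}d\lambda. \tag{24}$$

Let $I$ be open, and let $J$ be the largest open block containing it. The sequences supported in $(J^+,\infty)$ form a subspace that is invariant under $Z$, and hence under $(\lambda+B)^{-1}$. Both $X_I$ and $X_IZ^{-1}$ vanish on this subspace, so the operator (24) vanishes on it too. Also,
$$u(J^+)<u(J^--1)+2<r(I)+3.$$
Thus, in the term of $\Delta$ indexed by $I$, we may replace $x$ by $x^{(r(I))}$, where $x^{(r)}$ is the restriction of $x$ to $\{s:u(s)<r+3\}$.

Let $\Xi$ be the vector-valued sequence with components $e^{-r/2}\bar v_rx^{(r)}$, where $r$ ranges over the distinct values $r(I)$. Since $\|x^{(r)}\|^2\le e^{r+3}$, we have $\|\Xi\|\le C$. For a unit vector $g\in\ell^2$, put $\zeta=(A^*-t)^{-1}g$. By (23) and (24),
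$$|\langle y,g\rangle|\le C\tau\Big(\mathcal W(Z^{-1}\Xi,\zeta)+\int_0^\infty\lambda^\alpha\,\mathcal W\big((\lambda+B)^{-1}\Xi,\ Z^*(\lambda+B^*)^{-1}\zeta\big)\,d\lambda\Big).$$

Decompose $g=\sum_{a\ge0}g^a$ and $\Xi=\sum_{b\ge0}\Xi^b$ according to the spectral bands
$$2\Lambda^{-a-1}<|1-z|\le2\Lambda^{-a}.$$
These bands exhaust the space by Remark 1. By (22), $\|\zeta^a\|\le C\Lambda^{\alpha a}\|g^a\|$. Moreover, $|\lambda+1-z|\ge\max\{\lambda,|1-z|\}$ and, with $c=\min\{a,b\}$,
$$1+\int_0^\infty\frac{\lambda^\alpha\,d\lambda}{\max\{\lambda,\Lambda^{-a}\}\max\{\lambda,\Lambda^{-b}\}}\le C\Lambda^{(1-\alpha)c}.$$
Functions of $Z$ preserve the bands, and $\mathcal W$ is subadditive in each argument. We may therefore apply (18) to each pair of bands. The resulting coefficient is $C\Lambda^{\alpha(a-c)-\sigma|a-b|}$, so

$$|\langle y,g\rangle|\le C\tau\sum_{a,b}2^{-(\sigma-\alpha_1)|a-b|}\,\|g^a\|\,\|\Xi^b\|. \tag{25}$$

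Young's inequality gives $\|y\|\le C\tau$.

For small $\nu$, the values of $|1-z|$ on the set defining $P_t$ lie within a factor $1+C\nu$ of each other. This set thus splits into at most four pieces, each contained in one half circle and in one band $a$, and each of diameter at most $C\nu^{1/2}\Lambda^{-a}$.

Let $g$ be spectrally supported in one piece. Given $\eta'>0$, we can choose $\nu$ so that (19) applies with $\eta'$ in place of $\eta$. The coefficient in (25) can then be replaced by
$$\min\big\{2^{-(\sigma-\alpha_1)|a-b|},\ \eta'3^{|a-b|}\big\}.$$
Its sum over $b$ tends to zero with $\eta'$, uniformly in $a$. This proves the second bound. □

**Lemma 7** *If $\tau$ is small enough in terms of $\theta$, and $\alpha=\alpha_0(1+\tau/4)$, then $\|\Delta\|\le3/10$ and*

$$\|(A-t)w+\Delta\|\ge(1+\tau/10)\,t\sin\delta \tag{26}$$

*for all $t>0$ and all unit vectors $w\in\ell^2$.*

*Proof* Use Lemma 6 with $\eta=1/100$. Take $\tau$ so small that $\alpha\le\alpha_1$, $C\tau\le1/10$ and $2C^2\tau/\nu^2\le1/100$. The case $t=1$ gives $\|\Delta\|\le\|A-1\|/10\le3/10$.

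Let $w'=w+y$, so that $\|w'\|\le2$. Then
$$1=\|w'-y\|^2\le\|w'\|^2+4\eta\tau+2C\tau\|(1-P_t)w'\|+C^2\tau^2\le\|w'\|^2+\nu^2\|(1-P_t)w'\|^2+\frac{\tau}{20}.$$
By (22), it follows that
$$\|(A-t)w+\Delta\|^2=\|(A-t)w'\|^2\ge(1-\tau/20)\,t^2\sin^2\delta_\alpha.$$
Since $\delta_\alpha<\pi/6$, we have $\sin\delta_\alpha\ge\sin\delta+(\tau\delta/4)\cos(\pi/6)\ge(1+\tau/5)\sin\delta$. This gives (26). □

We have $\log3/\log\Lambda=1+2\tau/(3\log3)+o(\tau)$ as $\tau\to0$, and $2/(3\log3)>1/2$. So we can fix $\tau$ and $\alpha$ as in Lemma 7, independently of $K$, in such a way that

$$p(\theta):=\frac{\log3}{\alpha\log\Lambda}\ge\frac{1+\tau/2}{1+\tau/4}\,p_{\rm aff}(\theta)>p_{\rm aff}(\theta). \tag{27}$$

It remains to pass to finite dimension. Given $D\ge1$, identify $\mathbb R^n$ with the real sequences supported in $[-D,n-D-1]$. Let $S_n$ be the cyclic shift of these sites, and let $Z_n(\varphi)=S_nR(\varphi)$.

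**Lemma 8** *For every $K\ge1$ there are an integer $D$, a number $\mu_0\ge C^{-1}\Lambda^{-\alpha K}$ and a function $f_1(z)=z^{-1}+\sum_{l=0}^Dc_lz^l$, with real coefficients, having the following property. For all large $n$ there are $\bar b,x^*\in\mathbb R^n$ such that*

$$F(x)=\mu_0x-f_1\big(Z_n(\varphi(x))\big)x-\bar b \tag{28}$$

*satisfies:*

*(a) $F$ is $C^\infty$, A2 holds, and A1 holds with constants $\mu_0\sin\delta$ and $4$;*

*(b) $F(x^*)=0$ and $0<\|x^*\|^2\le2\|x^*\|_{[-D,0]}^2$;*

*(c) $\bar b$ is supported in $[N,N+D]$, and $\|\bar b\|\le C\mu_0\|x^*\|$.*

*Proof* Let $\rho=1-c_*\Lambda^{-K}$, where $c_*\le1/500$ is a positive constant whose product with the constant in (17) is at most $1/2$. Let $f_1$ be the Laurent series of $f_0$ truncated at degree $D$, and let $\mu_0=f_1(\rho)$. We choose first $\lambda_0$ small, then $D$ large, and then $n$ large. Since $f(\rho)=(1-\rho)^\alpha/\rho$, we can ensure that
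$$(1-\rho)^\alpha\le\mu_0\le2(1-\rho)^\alpha,\qquad\sup_{|z|=1}|f_1-f|\le(1-\rho)^\alpha.$$

(a) Let $G(x)=f_1(Z_n(\varphi(x)))x$. For a unit vector $v$,
$$G'(x)v=f_1(Z_n)v+\Delta_1,\qquad\Delta_1=\sum_I\dot\varphi_I\,\partial_If_1(Z_n)x.$$
Expand $\partial_IZ_n^l=\sum_{k=0}^{l-1}Z_n^{l-k}X_IZ_n^k$ for $1\le l\le D$. Entries that wrap around the cycle do not reach $[1,N]$ in fewer than $D$ steps. Hence, for large $n$, we may replace $Z_n$ by $Z$ in $\Delta_1$, and $\Delta_1$ is supported in $[1,N+D]$.

The Laurent coefficients of $f_0$ decay geometrically, and $|\dot\varphi_I|\,\|x\|$ is bounded in terms of $K$. Consequently, both $\|\Delta_1-\Delta\|$ and $\|f_1(Z)-A\|$ can be made arbitrarily small, uniformly in $x$ and $v$.

By the pigeonhole principle, there is $s_0\in[N+2D+2,n-3D-2]$ with $\|v\|_{[s_0-D,s_0+1]}=o(1)$ as $n\to\infty$, uniformly in $v$. Cut the cycle after $s_0$ and unroll it. That is, let $U:\mathbb R^n\to\ell^2$ be the isometry that keeps the sites $s\le s_0$ and sends each site $s>s_0$ to $s-n$. Then $U\Delta_1=\Delta_1$. Also, $Uf_1(Z_n)$ and $f_1(Z)U$ agree on vectors that vanish on $[s_0-D,s_0+1]$.

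It follows that $U(G'(x)-t)v$ differs from $(A-t)Uv+\Delta$ by a vector that does not depend on $t$ and whose norm can be made at most $(\tau/10)(1-\rho)^\alpha\sin\delta$. Lemma 7 and $\|A\|\le2^{1/3}$ now give
$$\|G'(x)\|\le2,\qquad\|(G'(x)-t)v\|\ge t\sin\delta\quad\forall t\ge\mu_0.$$

Hadamard's theorem [13, §5.3] states that a $C^1$ mapping of $\mathbb R^n$ whose Jacobian has a uniformly bounded inverse is a homeomorphism onto $\mathbb R^n$. Apply it to $F+t$ for $t\ge0$, and apply the mean value inequality to the inverse mapping. We get
$$\|F(x)-F(x')+t(x-x')\|\ge(\mu_0+t)\sin\delta\,\|x-x'\|.$$
Together with Lemma 1 and $\mu_0\le2$, this proves (a).

(b) Set all angles in $\mathcal I$ equal to $\tau$. These are the angles $\varphi(2\mathbf e_0)$, so the results of Section 3 apply to them. Let $x^*$ solve
$$(Z_n-\rho)x^*=\varsigma\,\mathbf e_{N+1}$$
for some real $\varsigma\ne0$. Going around the cycle to the left from site $0$, the entries of $x^*$ outside $[1,N]$ are $\rho x_1^*,\rho^2x_1^*,\dots,\rho^{n-N}x_1^*$. On $[1,N]$ we have $Bx^*=(1-\rho)x^*$. Thus (17) and Lemma 2(b) give
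$$\|x^*\|_{[1,N]}\le4\Lambda^{K/2}|x_1^*|.$$
In particular $x_1^*\ne0$, and we choose $\varsigma$ so that $x_1^*=1$.

Let $H=\rho^2/(1-\rho^2)\ge\Lambda^K/(8c_*)$. Then $1+\|x^*\|^2\le H+17\Lambda^K\le3H/2$, while $\|x^*\|^2_{[-D,0]}\ge3H/4$ for large $D$. This proves the inequality in (b). It also shows that every $\Gamma_h(I)$ at $x^*$ is at most $\log2$. Hence $\varphi_I(x^*)=\tau$ for all $I\in\mathcal I$, and $F(x^*)=0$ for the choice $\bar b=(f_1(\rho)-f_1(Z_n))x^*$.

(c) We have $\bar b=\varsigma\,h(Z_n)\mathbf e_N$, where
$$h(z)=\frac{z\,(f_1(\rho)-f_1(z))}{z-\rho}$$
is a polynomial of degree at most $D$. Since $Z_n^l\mathbf e_N=\mathbf e_{N+l}$ for $0\le l\le D$, the support is as claimed.

By (12), $|x_N^*-1|\le8c_*$, so $|\varsigma|=|x_N^*-\rho x_{N+1}^*|\le3$. On the unit circle, $|h(z)|\le C\max\{1-\rho,|1-z|\}^{\alpha-1}$. Parseval's identity and $\alpha<1/3$ give
$$\|\bar b\|^2\le C(1-\rho)^{2\alpha-1}\le C\mu_0^2\|x^*\|^2.\qquad\square$$

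## 5 A Lower Bound for General Derivative-Free Methods

We now hide the coordinates. For an orthogonal matrix $Q$ and $F$ as in (28), let $F_Q(x)=QF(Q^Tx)$. This mapping also satisfies Lemma 8(a).

**Lemma 9** *There is $\epsilon_0>0$, depending only on $\theta$, such that the following holds for every $K\ge1$ and all $n$ large enough in terms of $\theta$ and $K$. If $Q$ is uniformly distributed on the orthogonal group, then, for any method, the first $N$ evaluation points satisfy*
$$\|F_Q(x_k)\|\ge\epsilon_0\|F_Q(0)\|,\qquad k=1,\dots,N,$$
*with probability at least $3/4$.*

*Proof* By conditioning on its random choices, we may assume that the method is deterministic. Let $y_k=Q^Tx_k$, and let
$$\mathcal L_k=\operatorname{span}\{y_1,F(y_1),\dots,y_k,F(y_k)\},\qquad\mathcal L_0=\{0\}.$$
Condition on $y_1,\dots,y_k$ and on the restriction of $Q$ to $\mathcal L_k$. These data determine $x_{k+1}$. Given them, $Q$ maps $\mathcal L_k^\perp$ onto $(Q\mathcal L_k)^\perp$ by a uniformly distributed isometry. This follows by induction, since each step reveals only the preimage of one known vector and then the image of another.

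Hence the component of $y_{k+1}$ in $\mathcal L_k^\perp$ is zero or has a uniformly distributed direction. Such a direction can be generated by projecting a fresh Gaussian vector. We can therefore realize the process with independent standard Gaussian vectors $g_1,\dots,g_N$ such that
$$y_{k+1}\in\mathcal L_k+\operatorname{span}\{g_{k+1}\}.$$

Let $\mathcal V_k$ be the space of vectors supported in $[N-k,N+(k+1)D]$, and let
$$\mathcal G_k=\operatorname{span}\{S_n^lg_j:1\le j\le k,\ |l|\le kD\},\qquad\mathcal T=[-D,N+(N+1)D].$$
Consider the finitely many vectors $n^{-1/2}S_n^lg_j$ that span $\mathcal G_N$. As $n\to\infty$, their Gram matrix tends to the identity in probability, and their restrictions to $\mathcal T$ tend to zero. For large $n$, with probability at least $3/4$, we thus have

$$\|g\|_{\mathcal T}\le\omega_K\|g\|_{\mathcal T^c}\qquad\forall g\in\mathcal G_N. \tag{29}$$

Assume (29). We show by induction that $\mathcal L_k\subset\mathcal V_k+\mathcal G_k$. Suppose that this holds for some $k<N$. Write $y_{k+1}=y'+g$, with $y'\in\mathcal V_k$ and $g\in\mathcal G_k+\operatorname{span}\{g_{k+1}\}$. The vector $y'$ vanishes on $[-D,N-k-1]$ and outside $\mathcal T$. So (29) gives

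$$\|y_{k+1}\|_{[-D,N-k-1]}\le\omega_K\|y_{k+1}\|. \tag{30}$$

By (8), no block with $I^-\le N-k$ is open at $y_{k+1}$. The ranges of $R-1$ and $R^{-1}-1$ are therefore supported in $[N-k+1,N]$. Now use
$$Z_n^l-S_n^l=\sum_{j=1}^lS_n^j(R-1)Z_n^{l-j},\qquad Z_n^{-1}-S_n^{-1}=(R^{-1}-1)S_n^{-1}.$$
These identities show that $f_1(Z_n)-f_1(S_n)$ has range in $\mathcal V_{k+1}$. Moreover, $y_{k+1}$, $f_1(S_n)y_{k+1}$ and $\bar b$ belong to $\mathcal V_{k+1}+\mathcal G_{k+1}$. Hence so does $F(y_{k+1})$, which completes the induction.

Since $\omega_K<1/10$, inequality (30) gives $\|y_k\|_{[-D,0]}\le\|y_k\|/10$ for $k\le N$. By Lemma 8(b),
$$\frac{\|x^*\|}{\sqrt2}\le\|y_k-x^*\|+\frac{\|y_k\|}{10}\le\frac{11}{10}\|y_k-x^*\|+\frac{\|x^*\|}{10}.$$
Thus $\|y_k-x^*\|\ge\|x^*\|/2$. Parts (a) and (c) of Lemma 8 then yield
$$\|F(y_k)\|\ge\tfrac12\mu_0\sin\delta\,\|x^*\|\ge\epsilon_0\|\bar b\|=\epsilon_0\|F(0)\|.\qquad\square$$

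We can now prove the main result.

**Theorem 3** *Let $\theta\in(5\pi/6,\pi)$. There are constants $c,\kappa_0>0$ and an exponent*
$$p(\theta)>\frac{\pi}{2(\pi-\theta)},$$
*all depending only on $\theta$, with the following property. Let $\kappa=L/\mu\ge\kappa_0$, and let $n$ be large enough in terms of $\theta$ and $\kappa$. Suppose that a method uses at most $T$ evaluations and, for every $x_0$ and every $C^\infty$ mapping $F:\mathbb R^n\to\mathbb R^n$ satisfying A1 and A2, returns with probability at least $1/2$ a point $x$ with $\|F(x)\|\le\frac12\|F(x_0)\|$. Then*
$$T\ge c\,\kappa^{p(\theta)}.$$

*Proof* The ratio of the two constants in Lemma 8(a) is at most $C\Lambda^{\alpha K}$. Take the largest $K$ for which this bound does not exceed $\kappa$. Then every mapping $(L/4)F_Q$ satisfies A1 and A2. By (27), $N=3^K\ge c'\kappa^{p(\theta)}$ for some $c'>0$ depending only on $\theta$.

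Choose an integer $k_0$ with $2^{-k_0}<\epsilon_0$. Starting at $0$, run the method $2k_0$ times. After each run, evaluate the output and restart from the best point found. Each run halves the residual with conditional probability at least $1/2$, so at least $k_0$ runs do so with probability at least $1/2$.

For every $Q$, this procedure thus evaluates, with probability at least $1/2$, a point of relative residual less than $\epsilon_0$. It uses at most $1+2k_0(T+1)$ evaluations. By Lemma 9, this number exceeds $N$. The claim follows for $\kappa_0$ large enough. □

Applying Theorem 2 with an exponent between $p_{\rm aff}(\theta)$ and $p(\theta)$ gives the announced gap.

**Corollary 1** *Let $\theta\in(5\pi/6,\pi)$. Let $T(\kappa)$ be the least budget with which, in every dimension, some randomized method halves the residual with probability at least $1/2$ for all mappings satisfying A1 and A2. Let $T_{\rm aff}(\kappa)$ be the same quantity for affine mappings. Both are bounded by polynomials in $\kappa$, and there is $s=s(\theta)>0$ such that*
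$$T(\kappa)\ge\kappa^{s}\,T_{\rm aff}(\kappa)\qquad\text{for all sufficiently large }\kappa.$$

*Remark 2* By (7) and (8), the first and second derivatives of $\varphi_I$ are $\mathcal O((1+\|x\|)^{-1})$ and $\mathcal O((1+\|x\|)^{-2})$, with constants depending on $K$. The hard mappings therefore have Lipschitz continuous Jacobians, as assumed in [8]. The class in Theorem 3 places no bound on the corresponding Lipschitz constant.

## 6 Conclusion

We have studied the dimension-free evaluation complexity of bi-Lipschitz systems with an obtuse angle bound $\theta$. The complexity is polynomial in the condition number for every $\theta<\pi$. For $\theta>5\pi/6$, its exponent is strictly larger than that of affine systems, even for smooth mappings and randomized methods. Polynomial approximation on the spectrum, which gives the right order for monotone equations, therefore underestimates the cost of these nonmonotone ones.

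Two questions remain open. The first is the exact value of the nonlinear exponent. The second is whether the gap appears for every $\theta>\pi/2$. Our restriction on $\theta$ enters through the exponent $1/3$ in Lemma 2(a), which leads to the requirement $\alpha<1/3$ in (25).
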